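# Adaptivity to Arbitrary Hierarchies of Convex Models in Nonparametric Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price an active learner pays for not knowing which of many nonparametric models contains the regression function.

- For every countable family of convex symmetric classes $F_k$ with prior weights $\pi_k$, a single learner attains the minimax excess risk of each class over unrestricted marginals. It loses only logarithmic factors and an additive term $(\log(e/\pi_k)/n)^{1\wedge\frac{1+\beta}{2}}$, where $\beta$ is the unknown margin exponent. The classes need not be nested, there may be exponentially many of them, and their rates need not be known. The additive term is unavoidable. For Hölder functions of a few unknown variables it creates a new transition at the rate $1/n$.
- Earlier reductions divide the label budget among the models, whereas ours gives all models the same labels. This works because of a dichotomy for convex symmetric classes: either random samples yield reliable predictions on half of a region, or the class is hard for every active learner.

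## 1. Introduction

In passive learning, adaptivity is settled by general theorems. All candidate models are fitted to the same sample, and choosing among $K$ of them costs an additive term in $\log K$ (Barron et al., 1999; Tsybakov, 2004). An active learner faces a further difficulty. Its savings come from choosing labels that suit a model, and different models may ask for different labels.

Locatelli, Carpentier and Kpotufe (2017), henceforth LCK, overcome this difficulty for Hölder classes. They run one active learner for each guess of the smoothness and merge the outputs, using the fact that the classes are nested. They suggest that such a reduction should exist for any hierarchy of models.

Running one learner per model leaves each of $K$ models only $n/K$ labels. This is harmless on a nested scale, where $K$ can be polylogarithmic. Most structural assumptions are not nested, however. The regression function may depend on $s$ unknown coordinates, on an unknown subspace, or on an unknown representation. Then $K$ is at least of order $d^s$, and dividing the budget gives nothing once $K>n$. We show that the division is unnecessary.

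**Statistical results.** Let $\mathfrak R_n(F,\beta)$ be the minimax excess risk with $n$ labels when the regression function lies in $F$, the margin exponent is $\beta$, and the marginal is unrestricted.

- For any convex symmetric classes $F_1,F_2,\dots$ containing the constants, one learner has excess risk at most
$$
\mathrm{polylog}(n)\left[\mathfrak R_n(F_k,\beta)+\Big(\frac{\log(e/\pi_k)}{n}\Big)^{1\wedge\frac{1+\beta}{2}}\right]
$$
for all $k$ and $\beta$ (Theorem 1). Dividing the budget would give $\mathfrak R_{\pi_kn}(F_k,\beta)$, so the dependence on the number of models improves exponentially. We assume nothing about entropy or disagreement coefficients.
- The second term is optimal up to logarithms. The statement becomes false if minimax risks for one fixed marginal are used instead (Theorem 2).
- The Hölder rates of LCK, including the faster ones under strong density, hold up to the same additive term when the relevant representation is unknown. In high dimension the minimax rate is the larger of the known-structure rate and $1/n$ (Theorem 3). Rates faster than $1/n$ are therefore lost when the structure is unknown, while slower ones are retained.

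**Algorithmic results.** Our learner only draws random points from the region it has not yet classified. Each model turns these labels into an estimate that may abstain, and one common validation sample selects among the estimates. The main work is to prove that random points serve every convex model almost as well as the best design made for it. The result concerns labels, and we make no claim of computational efficiency.

**Paper outline.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the adaptive strategy and the main theorems. Section 5 treats a single model. All proofs are in Appendix A.

## 2. Related Work in Active Learning

**Parametric settings.** Balcan et al. (2010) combine countably many active learners by giving the $k$-th a share of order $k^{-2}$ of the budget. Hanneke (2011) uses the same division for nested VC classes, and Zhu et al. (2022) study nested linear models in pure exploration. One can instead treat a union of models as a single class. But the star number, which controls distribution-free active learning (Hanneke and Yang, 2015), can then grow linearly in the number of models.

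**Nonparametric settings.** Castro and Nowak (2008) obtain rates for smooth boundaries of known smoothness. Minsker (2012) adapts to Hölder exponents $\alpha\le1$ under an extra condition relating $L_2$ and $L_\infty$ approximation. LCK remove that condition and treat all $\alpha$. Later adaptive results cover smooth boundaries (Locatelli et al., 2018), smoothness relative to the marginal (Ndjia Njike and Siebert, 2021), and several classes of labels (Kpotufe et al., 2022). Each concerns one nested scale. We know of no earlier oracle inequality in active learning that compares with the minimax risks of arbitrary convex classes.

Several of our ingredients are borrowed.

- The refinement by margin levels follows Minsker and LCK.
- Building active learners from predictors that abstain is due to El-Yaniv and Wiener (2012) and Zhang and Chaudhuri (2014).
- Passing from a finite pool to a new point by symmetry is the argument of Haussler et al. (1994).
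- Our spike systems are relatives of the star number and of its real-valued version (Foster et al., 2021). The use of convexity to match upper and lower bounds is in the spirit of Donoho (1994).
- We extract a linear part by the method of Pisier's $K$-convexity estimate (Pisier, 1989, Chapter 2).

## 3. Preliminaries

### 3.1 The active learning setting

Let $X$ have law $\mu$ on a measurable space $\mathcal X$ with measurable singletons. Labels are $Y\in\{-1,1\}$, and $\theta(x)=\mathbb E[Y\mid X=x]$. In the notation of LCK, $\theta=2\eta-1$. The excess risk of a classifier $\hat y$ is
$$
\mathcal E(\hat y)=\int|\theta|\,\mathbf 1\{\hat y\,\theta<0\}\,d\mu .
$$

**Active sampling.** As in Minsker (2012), the learner knows $\mu$. It sees an unlimited i.i.d. pool from $\mu$ and sequentially requests at most $n$ labels at pool points. As in LCK, a point may be queried repeatedly, with independent answers. Unlike in LCK, points outside the pool cannot be queried.

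### 3.2 Assumptions and Definitions

**Assumption 1 (Margin).** For some $\beta\ge0$ and a fixed $c_0\ge1$, the mass $\mu_t:=\mu(|\theta|\le t)$ satisfies $\mu_t\le c_0t^\beta$ for all $t>0$.

**Definition 1 (Model).** A *model* is a convex set $F$ of measurable functions $\mathcal X\to[-1,1]$ with $F=-F$ and $1\in F$. For measurability, we require a countable subset that approximates every member of $F$ on every finite set.

Examples are the continuous functions bounded by $1$ in a sufficiently large Hölder, Sobolev, Besov or kernel-space ball. The norm may be anisotropic or additive, and it may be composed with any fixed feature map.

**Definition 2 (Minimax risk).** Adjoin to $\mathcal X$ a point $\star$ at which $\theta(\star)=1$ is known. Then $\mathfrak R_n(F,\beta)$ is the infimum, over learners with budget $n$, of the supremum of $\mathbb E\,\mathcal E(\hat y)$ over all pairs $(\mu,\theta)$ that satisfy Assumption 1 and $\theta|_{\mathcal X}\in F$.

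The point $\star$ stands for a part of the population that is already classified. It plays the role of the distant atom in the proof of Theorem 5 of LCK. Our classifiers always label it $1$.

The next assumption is used only in Theorem 3.

**Assumption 2 (Strong density).** A law on $[0,1]^s$ has *strong density* if every dyadic cube of side $h$ and positive mass has mass at least $c_1h^s$.

Fix $n\ge3$ and $\delta\in(0,1/2)$, and put
$$
\ell=\log(n/\delta),\qquad H=\lceil\log_2n\rceil,\qquad\gamma=10^{-3},\qquad\zeta=\gamma^4\delta/n^3,\qquad T=\lceil8\log(1/\zeta)\rceil .
$$

**Definition 3 (Measurement).** A *measurement at scale $t$* of a point $x$ is the average $Z$ of $n_t=\lceil2\cdot10^4(\gamma t)^{-2}\log(2/\zeta)\rceil$ fresh labels of $x$. It is *accurate* if $|Z-\theta(x)|\le\gamma t/100$.

By Hoeffding's inequality, a measurement is inaccurate with probability at most $\zeta$. Finally, let
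$$
M_t=\Big\lfloor\frac{n}{6\,n_t\,T\,H(H+1)}\Big\rfloor\ \ge\ \frac{nt^2}{C\ell^4}-1 .\tag{1}
$$
The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

## 4. Adaptive Results

A *partial estimate* is a function $h:\mathcal X\to[-1,1]\cup\{\bot\}$, where $\bot$ means abstention. The Subroutine of Section 5 computes one from a model and a set of measured points. It requests no labels itself.

> **Algorithm 1. Adapting to an unknown model**
>
> **Input:** $n$, $\delta$, models $F_k$, and weights $\pi_k>0$ with $\sum_k\pi_k\le1$.
>
> For each $\varepsilon\in\{1/2,1/4,\dots\}$ with $\varepsilon\ge1/n$, perform the following *run*. Set $A=\mathcal X$. For $t=1,\tfrac12,\dots,\varepsilon$, perform a *stage*:
>
> 1. Set $R=A$. While $\mu(R)>8\varepsilon/t$, call Algorithm 2. If it returns $h$, set $\hat\theta=h$ on $R\cap\{h\ne\bot\}$ and delete this set from $R$. Abort the run if a call is needed and either $M_t<2$ or this stage has already made $T$ calls.
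> 2. Label the leftover set $R$ by $1$. On $A\setminus R$, label by $\operatorname{sign}\hat\theta$ wherever $|\hat\theta|>t/4$. The unlabeled points form the new $A$.
>
> **Output:** the classifier $\hat y_n$ of the completed run with the smallest $\varepsilon$.

> **Algorithm 2. One attempt on $R$**
>
> Put $\nu=\mu(\cdot\mid R)$, $M=M_t$, $q=\varepsilon/(2Ht\mu(R))$ and $p=\gamma q$. All measurements are at scale $t$.
>
> 1. *Screen.* Draw and measure $4M$ points from $\nu$. Keep the first $M-1$ with $|Z|\le2t$. Fail if there are fewer.
> 2. *Train.* Measure the kept points afresh. For every $k$ with $Mq\ge8\log(1/(\pi_k\zeta))$, run the Subroutine with $(F_k,t,p)$ on these data to obtain $h_k$.
> 3. *Validate.* Draw and measure $M$ new points from $\nu$. A pair $(x,Z)$ *contradicts* $h$ if $h(x)\ne\bot$, $|Z|\le17t/16$ and $|h(x)-Z|>3t/16$.
> 4. Return the first $h_k$ that has $\nu(h_k=\bot)\le1/2$ and at most $Mq/2$ contradictions. Fail if there is none.

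An attempt makes at most $6M_t$ measurements, so by (1) the algorithm requests at most $n$ labels. Validation protects it against wrong models.

**Proposition 1 (Soundness of aggregation).** *For any $(\mu,\theta)$ and any models, the following hold with probability at least $1-\delta/2$.*

- *Every completed run has excess risk at most $9(H+1)\varepsilon$.*
- *In every attempt, $\nu(|\theta|>t)\le1/8$.*

It remains to show that a correct model lets the run finish whenever $\varepsilon$ is not much below its minimax risk.

### 4.1 Main Results

#### 4.1.1 Adaptive rates for arbitrary hierarchies

**Theorem 1 (Adaptive upper bound).** *Let $(F_k,\pi_k)$ be any countable family of weighted models. Suppose that $\theta\in F_k$ and that Assumption 1 holds. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathcal E(\hat y_n)\le C\,\ell^{\,7+4\beta}\left[\mathfrak R_n(F_k,\beta)+\Big(\frac{\log(e/\pi_k)}{n}\Big)^{1\wedge\frac{1+\beta}{2}}\right],
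$$
*where $C$ depends only on $\beta$ and $c_0$.*

The algorithm knows neither $k$, $\beta$ nor $c_0$. The benchmark is the best learner that knows all three and has the whole budget $n$.

**Theorem 2 (Lower bounds).** *The constants below depend only on $\beta$ and $c_0$.*

*(i) Let $\beta\ge0$ and $14n\le K\le e^n$. There are $K$ models, each with $\mathfrak R_n(F_k,\beta)\le Cn^{-(1+\beta)/2}$, such that every learner has*
$$
\mathbb E\,\mathcal E(\hat y)\ge c\Big(\frac{\log K}{n\log n}\Big)^{1\wedge\frac{1+\beta}{2}}
$$
*on some problem that satisfies Assumption 1 and $\theta\in\bigcup_kF_k$.*

*(ii) Let $\beta\ge4$, $c_0\ge8^\beta$, and let $n$ be large. There are a marginal $\mu$ and $n^3$ models with the following property. Consider the problems with marginal $\mu$ that satisfy Assumption 1. The minimax risk over each model is at most $C/n$, but the minimax risk over their union is at least $cn^{-3/4}$.*

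Part (i) shows that the additive term of Theorem 1 is needed. Part (ii) shows that the benchmark must range over marginals, since with a fixed marginal each model can have its own rare but very informative points.

#### 4.1.2 Adaptive rates for an unknown representation

Let $\Sigma(\lambda,\alpha)$ be the ball of radius $\lambda$ in the Hölder space of order $\alpha$ on $[0,1]^s$. Let $\Phi$ be a set of continuous maps $[0,1]^d\to[0,1]^s$, covered by $K$ sup-norm balls of radius $n^{-\log n}$ with centers in $\Phi$. For coordinate projections, $K\le d^s$.

Suppose that $\theta=G\circ\phi$ for unknown $\phi\in\Phi$ and $G\in\Sigma(\lambda,\alpha)$, and that Assumption 1 holds. We consider two regimes. With an unrestricted marginal, put $\kappa=0$. If the law of $\phi(X)$ has strong density, put $\kappa=s\wedge((\alpha\wedge1)\beta)$. Set
$$
\rho_n=n^{-\alpha(1+\beta)/(2\alpha+s-\kappa)} .
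$$

**Theorem 3 (Upper and lower bounds).** *The constants below, and the threshold for large $n$, depend only on $\alpha,\beta,s,\lambda,c_0,c_1$.*

*(i) With models that depend only on $n$ and $\Phi$, Algorithm 1 satisfies, for large $n$ and with probability at least $1-\delta$,*
$$
\mathcal E(\hat y_n)\le\ell^{\,C}\left[\rho_n+\Big(\frac{\log(eK)}{n}\Big)^{1\wedge\frac{1+\beta}{2}}\right].
$$

*(ii) Let $\Phi$ be the coordinate projections, with $d\ge13n+s$ and with $n,\lambda,c_0,1/c_1$ large enough. In the strong density regime, suppose that either $\alpha\le1$ and $\alpha\beta\le s$, or $\alpha\ge1$ and $\beta=1$. Then the minimax risk is at least $c(\rho_n+1/n)$.*

**Remark.** In the setting of (ii), with $d$ polynomial in $n$, the minimax rate is $\rho_n+1/n$ up to logarithms. With unrestricted marginals the transition is at $\alpha(\beta-1)=s$. Under strong density with $\alpha\le1$ it is at $\alpha(2\beta-1)=s$. Beyond these points, a better margin no longer improves the exponent.

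### 4.2 General Remarks

**Combination with other learners.** On a single Hölder scale, LCK can beat $1/n$, and this advantage can be kept. Given two classifiers, request $n$ labels at random points of their disagreement set, of mass $w$, and keep the classifier with fewer errors. With probability $1-\delta$, its excess risk exceeds the smaller of the two by at most $w\sqrt{2\ell/n}$. Assumption 1 bounds $w$ by a constant times the larger excess risk to the power $\beta/(1+\beta)$. So the winner has at most twice the smaller excess risk, plus $C(\ell/n)^{(1+\beta)/2}$.

**Non-convex classes.** A class covered by $K$ models is learned at the price $\log K$. We do not claim Theorem 1 with the minimax risk of an arbitrary non-convex class as the benchmark.

## 5. Non-Adaptive Subroutine

### 5.1 Description of the Subroutine

Fix a model $F$, parameters $t,p$, and points $x_1,\dots,x_M$. Consider the following game.

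Nature picks $f\in F$ with $|f(x_i)|\le3t$ for all $i$. Independently for each $i$, a measurement $Z_i$ is made from labels with mean $f(x_i)$. A *coarse bit* $B_i\in\{-1,1\}$ is then drawn with
$$
\mathbb E[B_i\mid Z_i]=\frac{\max(-4t,\min(Z_i,4t))}{8t}.
$$
For each $j$, a *rule* sees all of $B=(B_1,\dots,B_M)$ and the earlier measurements $Z_{<j}$. It outputs $h_j$, which is either $\bot$ or a possible value of a measurement. Its risk is $M^{-1}\sum_j\mathbb E\,\mathrm{loss}(h_j,f(x_j))$, where
$$
\mathrm{loss}(h,v)=\mathbf 1\{h=\bot\}+\frac{\gamma}{p}\,\mathbf 1\{h\ne\bot,\ |h-v|>t/8\}.
$$

There are finitely many deterministic rules. Enumerate their mixtures with rational weights. The *chosen rule* is the first mixture whose worst-case risk is less than the minimax value plus $\gamma$. By the separability in Definition 1, this choice is measurable in the points.

> **Algorithm 3. Subroutine**
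>
> **Input:** $F,t,p$, and $M-1$ points with their measurements.
>
> Draw their coarse bits. Also draw a uniform position $j\in\{1,\dots,M\}$, a fair sign, and a seed for the mixture.
>
> For any $x$, insert $x$ at position $j$ and use the fair sign as its coarse bit. Let $h(x)$ be the output $h_j$ of the chosen rule for this tuple.
>
> **Output:** the partial estimate $h$.

### 5.2 Non-Adaptive Results

Put $c_*=\gamma/50$.

**Definition 4 (Spike system).** Let $0<p\le1/4$. A *$(t,p)$-spike system of size $m$* consists of points $x_1,\dots,x_m$ and jointly distributed random elements $(f,\xi_1,\dots,\xi_m)$ such that:

- $f$ takes finitely many values, all in $F$;
- the $\xi_j$ are i.i.d., equal to $1$ and $-1$ with probability $p$ each, and to $0$ otherwise;
- the functions $g_j=\mathbb E[\xi_jf]/(2p)$ satisfy
$$
g_j(x_j)\ge c_*t,\qquad\sum_{i=1}^mg_j(x_i)^2\le144\,t^2\log(1/p).\tag{2}
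$$

Let $\mathsf s_F(A,t,p)$ be the supremum of the sizes of $(t,p')$-spike systems with points in $A$ and $p\le p'\le1/4$.

Note that $g_j=\frac12(\mathbb E[f\mid\xi_j=1]-\mathbb E[f\mid\xi_j=-1])$ belongs to $F$. The simplest example is $f=\sum_j\xi_jg_j$ with disjoint bumps $g_j$ of height $t$. In general, $f$ may depend on $\xi$ in any way.

The next two propositions are the two sides of the dichotomy. In both, $1/n\le t\le1$ and $\gamma/(4n^2)\le p\le1/4$.

**Proposition 2 (No spikes implies prediction).** *Let $M\le n$ and $x_1,\dots,x_M\in A$. If $\mathsf s_F(A,t,p)\le\gamma M$, then the minimax value of the game is at most $5\gamma$.*

**Proposition 3 (Spikes imply hardness).** *Let $C_1\ge1$. If $F$ has a $(t,p)$-spike system of size at least $nt^2/(C_1\ell^5)$, then for every $\beta\ge0$,*
$$
\mathfrak R_n(F,\beta)\ge\frac p8\Big(\frac{c\,t}{\ell^4}\Big)^{1+\beta},
$$
*where $c$ depends only on $C_1$.*

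Propositions 1 and 2 give a bound that depends on the distribution. It involves only spikes near the decision boundary, which is why it also captures the gains under strong density.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $\theta\in F_k$, let $\mu(S)=1$, and let $\varepsilon\in[1/n,1/2]$ be a power of $1/2$. Write*
$$
S_t=S\cap\{x\in\mathcal X:|\theta(x)|\le3t\},\qquad p_t=\frac{\gamma\varepsilon}{4Ht\mu_t}.
$$
*Suppose that every $t\in\{1,\tfrac12,\dots\}$ with $t\mu_t\ge\varepsilon$ satisfies*
$$
n\ge\frac{C_0\ell^5}{t^2}\left[\mathsf s_{F_k}(S_t,t,p_t)+\frac{\log(e/\pi_k)}{p_t}\right].\tag{3}
$$
*Then $\mathcal E(\hat y_n)\le9(H+1)\varepsilon$ with probability at least $1-\delta$.*

### 5.3 Remarks on the Subroutine

**Abstention.** A predictor that must answer everywhere with error probability $p$ typically needs $1/p$ points per degree of freedom. Abstention removes this factor. In (3), it multiplies only the description length of the model.

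**Coarse bits.** Without the bits, the proof of Proposition 2 would control $g_j$ only at points before $x_j$. The bits give control at all points. They are also so noisy that the bit of a new point can be replaced by a coin, at the cost of a factor $2$.

## Conclusion

Over unrestricted marginals, active learning admits an oracle inequality of the same form as passive model selection, for every countable family of convex symmetric classes. Two questions remain open: which non-convex classes admit such an inequality, and when it can be attained in polynomial time.

## Appendix A. Proofs of the theoretical results

### A.1 Proof of Proposition 2

There are finitely many deterministic rules. By the minimax theorem, it suffices to find a rule with average risk at most $5\gamma$ for each finitely supported prior on nature's choices. Let $f$ be drawn from such a prior.

**Step 1: Independent signs.** Let $Q_j$ be the conditional quantile function of $Z_j$ given $(B,Z_{<j})$. Apply the probability integral transform to each $Z_j$ in turn, breaking atoms with independent uniform variables (Rosenblatt, 1952). This gives $W_j$ such that $Z_j=Q_j(W_j)$ and $W_j$ is uniform on $[0,1]$ given $(B,Z_{<j},W_{<j})$.

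Thus $W_1,\dots,W_M$ are i.i.d. and independent of $B$. Put
$$
\xi_j=\mathbf 1\{W_j>1-p\}-\mathbf 1\{W_j<p\},\qquad g_j=\frac{\mathbb E[\xi_jf]}{2p}.
$$

**Step 2: A rule.** Let $w_j=Q_j(1-p)-Q_j(p)$. Output $h_j=Q_j(p)$ if $w_j\le t/16$, and abstain otherwise.

Suppose that the rule answers, that $\xi_j=0$, and that $Z_j$ is accurate. Then $|h_j-f(x_j)|\le t/8$. Hence the second term of the loss has mean at most $(\gamma/p)(2p+\zeta)\le3\gamma$.

Let $J=\{j:\mathbb P(h_j=\bot)>\gamma\}$. The risk is at most $|J|/M+4\gamma$. It therefore suffices to show that the indices in $J$ form a spike system, since then $|J|\le\gamma M$.

**Step 3: Height of the spikes.** We have
$$
\mathbb E[\xi_jZ_j\mid B,Z_{<j}]=\int_{1-p}^1Q_j-\int_0^pQ_j\ \ge\ p\,w_j .
$$
Also $|\mathbb E[\xi_j(Z_j-f(x_j))]|\le2p\cdot\gamma t/100+2\zeta$. For $j\in J$ we have $\mathbb Ew_j\ge\gamma t/16$, and so
$$
g_j(x_j)\ge\frac{\gamma t}{32}-\frac{\gamma t}{100}-\frac\zeta p\ge c_*t .
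$$
The last step uses $\zeta/p\le4\gamma^3t$.

**Step 4: Energy of the spikes.** Let $\bar f_i=\mathbb E[8tB_i\mid f]$. Since $|f(x_i)|\le3t$, truncation at $\pm4t$ affects only inaccurate measurements. Hence $|\bar f_i-f(x_i)|\le\zeta$.

Fix a unit vector $v\in\mathbb R^M$ and let $N=\sum_iv_i(\bar f_i-8tB_i)$. The bits are independent given $f$, so Hoeffding's lemma gives $\mathbb Ee^{zN}\le e^{32z^2t^2}$ for all real $z$. For an event $\Omega$ of probability $p$, Jensen's inequality then yields
$$
|\mathbb E[N\mid\Omega]|\le\inf_{z>0}\frac{32z^2t^2+\log(1/p)}{z}=8t\sqrt{2\log(1/p)} .
$$
The variable $\xi_j$ is centered and independent of $B$, so $\mathbb E[\xi_jB_i]=0$ for every $i$. Therefore
$$
\sum_iv_ig_j(x_i)\le\frac{\mathbb E[\xi_jN]}{2p}+\zeta\sqrt M\le8t\sqrt{2\log(1/p)}+\zeta\sqrt M\le12\,t\sqrt{\log(1/p)} .
$$
Taking the supremum over $v$ proves the second part of (2). ∎

### A.2 Proof of Proposition 3

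We use the following form of Assouad's argument. Fix a marginal and a learner, and write $P_\theta$ for the law of the transcript.

**Lemma 1.** *(a) If $|\theta'|\le1/2$ wherever $\theta\ne\theta'$ on the pool, then*
$$
\mathrm{KL}(P_\theta,P_{\theta'})\le\frac43\,\mathbb E_\theta\sum_{\text{requests at }x}(\theta(x)-\theta'(x))^2 .
$$

*(b) Let $\mu$ give mass $w/m$ to each of $m$ distinct points $x_j$. Take finitely many regression functions with $|\theta(x_j)|\ge u$ for all $j$, and give them weights $\omega(\theta)$ of total at most $1$. For each $j$, let $\mathcal U_j$ be a set of disjoint pairs $(\theta,\theta')$ that have opposite signs at $x_j$ and satisfy $\mathrm{KL}(P_\theta,P_{\theta'})\le1/2$. Then for some $\theta$, the expected excess risk on these $m$ points is at least*
$$
\frac{uw}{2m}\sum_j\sum_{(\theta,\theta')\in\mathcal U_j}\min(\omega(\theta),\omega(\theta')).
$$

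*Proof.* The divergence between signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. The chain rule gives (a). For (b), Pinsker's inequality shows that the two error probabilities at $x_j$ within a pair sum to at least $1/2$. Each error costs at least $uw/m$. Sum with the weights $\omega$. ∎

Deleting points from a spike system leaves a spike system, so we may assume $nt^2/(C_1\ell^5)\le m\le n$. Put $V=144t^2\log(1/p)$, so that $V\le C\ell t^2$.

**Step 1: Separating the spikes.** By (2), at least $m/2$ indices $i$ satisfy
$$
\sum_jg_j(x_i)^2\le2V.\tag{4}
$$
Keep only these. Give the pair $\{i,j\}$ the weight $g_j(x_i)^2+g_i(x_j)^2$. Each index then has weighted degree at most $3V$.

Partition the indices into $K_0$ groups so as to minimize the total weight inside groups. Each index has degree at most $3V/K_0$ in its own group, since otherwise moving it would lower the total (Lovász, 1966). Let $I$ be the largest group.

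Choose $K_0=\lceil C\ell^2\rceil$ with $C$ large. Then $|g_j(x_i)|<c_*t$ for distinct $i,j\in I$, so the points $(x_i)_{i\in I}$ are distinct. Moreover,
$$
|I|\ge\frac{nt^2}{CC_1\ell^7},\qquad\mathbb P\Big(\Big|\sum_{j\in I\setminus\{i\}}\xi_jg_j(x_i)\Big|>\frac{c_*t}{8}\Big)\le\frac{p}{40n}\quad(i\in I),\tag{5}
$$
where the second bound is Hoeffding's inequality. From now on, $\xi=(\xi_j)_{j\in I}$.

**Step 2: Extracting the linear part.** Nonlinear dependence of $f$ on $\xi$ could tell an active learner where to look, so we remove it. Let
$$
\Psi(z)=\tfrac12\big(\mathbb E[f\mid\xi=z]-\mathbb E[f\mid\xi=-z]\big)\in F .
$$
For each $x$, expand $\Psi(\xi)(x)$ in the orthogonal Hoeffding decomposition, and write $\Psi=\sum_e\Psi^{(e)}$ by degree $e$. Since $\Psi$ is odd and the law of $\xi$ is symmetric,
$$
\Psi^{(0)}=0,\qquad\Psi^{(1)}(\xi)=\sum_{j\in I}\xi_jg_j .
$$

For $\tau\in[0,1]$, keep each coordinate of $\xi$ with probability $\tau$ and resample it otherwise. Let $\Psi_\tau(\xi)$ be the resulting average of $\Psi$. Then $\Psi_\tau(\xi)\in F$ by convexity, and $\Psi_\tau=\sum_e\tau^e\Psi^{(e)}$.

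Markov's polynomial inequality gives $|P'(0)|\le4L^2\max_{[0,1/2]}|P|$ for every polynomial $P$ of degree at most $L$. By finite-dimensional duality, there are finitely many $\tau_l\in[0,1/2]$ and reals $b_l$ such that
$$
\sum_l|b_l|\le4L^2,\qquad\sum_lb_lP(\tau_l)=P'(0)\quad\text{for all such }P.
$$
Define $\Lambda(\xi)=\sum_lb_l\Psi_{\tau_l}(\xi)$. By convexity and symmetry, $\Lambda(\xi)\in4L^2F$. Among the degrees up to $L$, only degree one survives. By orthogonality and $|\Psi|\le1$,
$$
\Lambda(\xi)=\sum_{j\in I}\xi_jg_j+r_\xi,\qquad\mathbb E\,r_\xi(x)^2\le(4L^22^{-L})^2 .
$$

Take $L=\lceil C\ell\rceil$ with $C$ large. Chebyshev's inequality gives $\mathbb P(|r_\xi(x_i)|>c_*t/(8n))\le p/(40n)$.

Call $\xi$ *good* if, for every $i\in I$, neither this event nor the event in (5) occurs. Then $\xi$ is good with probability at least $1-p/20$.

**Step 3: The classification problems.** Let $a=c/\ell^4$, where $c$ is small and depends only on $C_1$. Put
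$$
\theta_\xi=a\big(c_*t/2+\Lambda(\xi)\big),\qquad u=ac_*t/4 .
$$
Since $1\in F$ and $ac_*t/2+4aL^2\le1$, we have $\theta_\xi\in F$. For good $\xi$ and $i\in I$,

- $\theta_\xi(x_i)\le-u$ if $\xi_i=-1$;
- $\theta_\xi(x_i)\ge u$ if $\xi_i\in\{0,1\}$;
- $|\theta_\xi(x_i)|\le a(c_*t+\sqrt V)\le1/2$.

Let $\mu$ give mass $u^\beta/|I|$ to each $x_i$ with $i\in I$, and the remaining mass to $\star$. Every good $\xi$ then defines a problem that satisfies Assumption 1.

**Step 4: The testing bound.** When $\xi_j=0$, let $\xi^j$ be $\xi$ with coordinate $j$ changed to $-1$. Fix a good $\xi$. In the next two displays, sum over those $j$ for which $\xi_j=0$ and $\xi^j$ is good. By (4) and the bound on the remainders, every $i\in I$ satisfies
$$
\sum_j\big(\theta_\xi(x_i)-\theta_{\xi^j}(x_i)\big)^2\le2a^2(2V+t^2).
$$
Lemma 1(a) and (5) give, for $c$ small enough,
$$
\sum_j\mathrm{KL}(P_{\theta_\xi},P_{\theta_{\xi^j}})\le Cna^2\ell t^2\le|I|/100 .
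$$
So at most $|I|/50$ of these divergences exceed $1/2$.

Call $(\xi,j)$ *useful* if $\xi_j=0$, both $\xi$ and $\xi^j$ are good, and their divergence is at most $1/2$. Let $\omega$ be the law of $\xi$, and note that $\omega(\xi^j)\ge p\,\omega(\xi)$. The expected number of useful $j$ is at least
$$
|I|\Big(1-2p-\frac p{20}-\frac1{20}-\frac1{50}\Big)\ge\frac{|I|}{4}.
$$
Lemma 1(b), applied to the useful pairs with $w=u^\beta$, gives $\mathfrak R_n(F,\beta)\ge p\,u^{1+\beta}/8$. ∎

### A.3 Proofs of Proposition 1, Theorem 4 and Theorem 1

#### A.3.1 Proof of Proposition 1

In an attempt, let
$$
E(h)=\{x:h(x)\ne\bot,\ |\theta(x)|\le t,\ |h(x)-\theta(x)|>t/4\}.
$$
An accurately measured point of $E(h)$ contradicts $h$. Condition on the training step. If $\nu(E(h_k))>2q$, each validation point contradicts $h_k$ with probability at least $q$. By Chernoff's bound, $h_k$ then passes validation with probability at most $e^{-Mq/8}\le\pi_k\zeta$.

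There are at most $n$ attempts. So, outside an event of probability $n\zeta\le\delta/2$, every returned $h$ satisfies
$$
\mu(R\cap E(h))\le2q\,\mu(R)=\frac{\varepsilon}{Ht}.
$$
Each returned estimate at least halves $\mu(R)$, so a stage has at most $H$ of them. Let $E_t$ be the union of their sets $R\cap E(h)$. Then $\mu(E_t)\le\varepsilon/t$, and $|\theta|\le t$ on $E_t$.

Consider a point of $A\setminus E_t$ with $|\theta|\le t$ that is not left over at stage $t$. It has $|\hat\theta-\theta|\le t/4$. Either it receives the Bayes label, or it passes to the next stage with $|\theta|\le t/2$.

By induction, at the start of stage $t$ the set $A\cap\{|\theta|>t\}$ lies in $\bigcup_{t'\ge2t}E_{t'}$, which has mass at most $\varepsilon/t$. Attempts are made only when $\mu(R)>8\varepsilon/t$. This proves the second claim.

A completed run labels every point, since at stage $t=\varepsilon$ all of $A$ is left over. A misclassified point either lies in some $E_t$, or is left over at a stage $t$ with $|\theta|\le t$. Each of the at most $H+1$ stages therefore contributes at most $\varepsilon+8\varepsilon$ to the excess risk. ∎

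#### A.3.2 Proof of Theorem 4

By Proposition 1, it suffices to show that the run with parameter $\varepsilon$ is completed. Consider one of its attempts, condition on the past, and suppose that $\nu(|\theta|>t)\le1/8$. We show that the attempt returns an estimate with probability at least $1/2$.

**Step 1: The parameters.** We have $\mu_t\ge\frac78\mu(R)>7\varepsilon/t$. Hence (3) applies and $p\ge p_t$. For $C_0$ large, (1) and (3) give
$$
M\ge2,\qquad\gamma M\ge\mathsf s_{F_k}(S_t,t,p),\qquad Mq\ge8\log(1/(\pi_k\zeta)).
$$
In particular, model $k$ is trained. Also $\gamma/(4n^2)\le p\le1/4$ and $t\ge1/n$.

**Step 2: Screening.** A point is kept with probability at least $\frac78(1-\zeta)\ge\frac56$. By Hoeffding's inequality, screening fails with probability at most $0.01$.

Condition on its success. The kept points are i.i.d. from a law $\tilde\nu$ that satisfies
$$
\tilde\nu(\mathcal X\setminus S_t)\le2\zeta,\qquad\nu\le2\tilde\nu\ \text{ on }\{|\theta|\le9t/8\}.\tag{6}
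$$

**Step 3: Prediction at a new point.** Draw $x\sim\tilde\nu$ independently. The tuple formed by Algorithm 3 is i.i.d. and independent of the position $j$. It lies in $S_t$ except with probability $2M\zeta$. In that case $\theta$ is an allowed choice for nature, and by Proposition 2 the chosen rule has risk at most $6\gamma$.

The output $h_j$ does not use $Z_j$. Given the tuple, the true bit $B_j$ is independent of the data at the other points, and it takes each value with probability at least $1/4$. Replacing it by a fair sign therefore at most doubles the expected loss. The loss never exceeds $4n^2$, so
$$
\mathbb E\int\mathrm{loss}(h_k,\theta)\,d\tilde\nu\le12\gamma+8n^2M\zeta\le13\gamma.\tag{7}
$$

**Step 4: Validation.** By (6), $\nu(h_k=\bot)\le\frac18+2\tilde\nu(h_k=\bot)$. By (7) and Markov's inequality, this exceeds $1/2$ with probability at most $70\gamma$.

An accurately measured point contradicts $h_k$ only if $|\theta|\le9t/8$ and $|h_k-\theta|>t/8$ there. By (6) and (7), the expected fraction of contradictions is at most $26p+\zeta\le27\gamma q$. The fraction thus exceeds $q/2$ with probability at most $54\gamma$.

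The attempt therefore fails with probability at most $0.01+124\gamma<1/2$.

**Step 5: Conclusion.** A stage needs at most $H\le T/4$ successful attempts. By comparison with a binomial variable, the probability that it aborts while all its attempts satisfy $\nu(|\theta|>t)\le1/8$ is at most $e^{-T/8}\le\zeta$. Together with Proposition 1, the total failure probability is at most $\delta/2+(H+1)\zeta\le\delta$. ∎

#### A.3.3 Proof of Theorem 1

Constants here depend on $\beta$ and $c_0$. Let $r_n=(\log(e/\pi_k)/n)^{1\wedge\frac{1+\beta}{2}}$, and let $\varepsilon$ be the smallest power of $1/2$ with
$$
\varepsilon\ge C_2\big[\ell^{5+4\beta}\,\mathfrak R_n(F_k,\beta)+\ell^6r_n\big].
$$
If the right side exceeds $1/2$, the theorem is trivial. Otherwise $\varepsilon\in[1/n,1/2]$. Let $t\mu_t\ge\varepsilon$, so that $t^{1+\beta}\ge\varepsilon/c_0$. We show that each term on the right of (3) is at most $n/2$ when $C_2$ is large.

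The second term is at most
$$
C\ell^6\log(e/\pi_k)\,\frac{t^{\beta-1}}{\varepsilon}\le C\ell^6\log(e/\pi_k)\,\varepsilon^{-(1\vee\frac2{1+\beta})}\le\frac n2 .
$$

Suppose the first term exceeded $n/2$. Then there would be a $(t,p)$-spike system of size at least $nt^2/(2C_0\ell^5)$, with $p\ge p_t\ge c\varepsilon/(\ell t^{1+\beta})$. Proposition 3 would give $\mathfrak R_n(F_k,\beta)\ge c\,\varepsilon\,\ell^{-5-4\beta}$. This contradicts the choice of $\varepsilon$.

Theorem 4 now gives the result. ∎

### A.4 Proof of Theorem 2

**Lemma 2.** *Let $\mu$ give mass $w/m$ to each point of $[m]=\{1,\dots,m\}$. Let $t\le1/2$, $r\ge1$ and $m\ge\max(2r,50nt^2)$. For $D\subset[m]$, let $\theta_D$ equal $-t$ on $D$ and $t$ on $[m]\setminus D$, and let it not depend on $D$ elsewhere. For every learner there is a set $D$ of size $r-1$ or $r$ for which the expected excess risk on $[m]$ is at least $wtr/(16m)$.*

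*Proof.* Spread weight $1/2$ uniformly over the sets of each of the two sizes. Fix $D$ of size $r-1$. For $j\notin D$, Lemma 1(a) bounds $\mathrm{KL}(P_{\theta_D},P_{\theta_{D\cup\{j\}}})$ by $16t^2/3$ times the expected number of requests at $j$. This exceeds $1/2$ for at most $32nt^2/3\le m/4$ indices. So at least $m/4$ indices $j\notin D$ give a divergence of at most $1/2$. The smaller weight in each such pair is at least $\omega(\theta_D)\,r/m$. Apply Lemma 1(b). ∎

**Proof of (i).** Let $r=\lfloor\log K/\log(14n)\rfloor$, so that $1\le r\le n$. Choose

- $t=1/2$ and $m=13n$ if $\beta\ge1$;
- $t=\sqrt{r/(25n)}$ and $m=2r$ if $\beta<1$.

Take $\mathcal X=[m]$ and $w=t^\beta$, with the remaining mass at $\star$. Assumption 1 holds, and Lemma 2 gives the claimed lower bound.

There are at most $(m+1)^r\le K$ sets $D$. Define
$$
F_D=\{a+b\,\theta_D/t:\ |a|+|b|\le1\},
$$
and repeat models if necessary to obtain $K$ of them. Members of $F_D$ are constant on $D$ and on its complement. On either set, if it has positive mass, take a majority vote of $\lfloor n/2\rfloor$ labels. If the constant value is $v$, the expected excess risk there is at most
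$$
c_0|v|^{1+\beta}e^{-\lfloor n/2\rfloor v^2/2}\le Cn^{-(1+\beta)/2}.\qquad∎
$$

**Proof of (ii).** Let $m=13n$, $r=\lceil n^{1/4}\rceil$ and $K=n^3$. The space consists of $[m]$ and $K$ blocks $\{k\}\times\{-1,1\}^m$. The marginal spreads mass $1/n$ uniformly over the blocks and the rest uniformly over $[m]$.

For $v\in\mathbb R^m$, let $f_{k,v}(i)=v_i$ on $[m]$, let $f_{k,v}(k,y)=\langle v,y\rangle/(4r)$, and let $f_{k,v}$ vanish on the other blocks. Define the models
$$
F_k=\big\{a+f_{k,v}:\ |a|+\max(\|v\|_\infty,\|v\|_1/r)\le1\big\}.
$$

A learner who knows $k$ queries $n$ uniform points $(k,y)$. The average of $(1+4ry_i)Y$ is unbiased for $\theta(i)$. With probability at least $1-1/n$, all $m$ averages are within $u=Cr\sqrt{\log n/n}$ of their means. Their signs have expected excess risk at most $c_0u^{1+\beta}+2/n$, which is at most $C/n$ because $\beta\ge4$.

Now take any learner. Apply Lemma 2 with $t=1/4$, $w=1-1/n$, and $\theta_D=1/4$ on all blocks. Some $D$ has expected excess risk at least $cr/n$ on $[m]$. Under $\theta_D$, some block $k$ is queried with probability at most $n/K=n^{-2}$.

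Let $\theta=\frac14+f_{k,v}$ with $v=-\frac12\mathbf 1_D$. This function lies in $F_k$. It satisfies $|\theta|\ge1/8$, so Assumption 1 holds. It differs from $\theta_D$ only on block $k$. Its expected excess risk is therefore at least $cr/n-n^{-2}\ge cn^{-3/4}$. ∎

### A.5 Proof of Theorem 3

Constants here have the dependence stated in the theorem.

**Proof of (i).** For each center $\phi_0$ of the cover and each $1\le i\le H^2$, define a model. It consists of the continuous $f:[0,1]^d\to[-1,1]$ with $\|f-G_0\circ\phi_0\|_\infty\le n^{-2}$ for some $G_0\in\Sigma(\log n,i/H)$. Give all models the weight $1/(KH^2)$.

Let $\phi_0$ be a center within $n^{-\log n}$ of $\phi$, and let $\alpha'=\lfloor\alpha H\rfloor/H$. For large $n$, the corresponding model $F$ contains $\theta$.

**Step 1: Spikes in one cube.** Let $t\ge1/n$, and let $Q$ be the dimension of the polynomials of degree at most $\alpha$ in $s$ variables. Put $b=c_*/(4\sqrt Q)$.

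By Taylor's theorem, there is a dyadic side length $h\le t^{1/\alpha'}$, of order $(t/\log n)^{1/\alpha'}$, with the following property. On the preimage under $\phi_0$ of any dyadic cube of side $h$, each member of $F$ is within $bt$ of such a polynomial in $\phi_0$. Since $\alpha-\alpha'\le1/H$, we have $h^{-s}\le\ell^Ct^{-s/\alpha}$.

Suppose that $m$ points of a $(t,p)$-spike system lie in one such preimage. The matrix $(g_j(x_i))$ on these points is $\Gamma+\Gamma'$, where $\Gamma$ has rank at most $Q$ and the entries of $\Gamma'$ are at most $bt$ in absolute value. Using (2) and $\operatorname{tr}\Gamma\le\sqrt Q\,\|\Gamma\|_{\mathrm F}$,
$$
mc_*t\le\sqrt Q\Big(12t\sqrt{m\log(1/p)}+mbt\Big)+mbt .
$$
Hence $m\le C\log(1/p)$, which is at most $C\ell$ when $p\ge p_t$.

**Step 2: Counting cubes.** In the unrestricted regime there are $h^{-s}$ cubes.

Under strong density, let $S$ be the set of $x$ such that every dyadic cube containing $\phi(x)$ has positive mass. Then $\mu(S)=1$. On a cube that meets $\phi(S_t)$,
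$$
|G|\le3t+Ch^{\alpha\wedge1}\le Ct^{(\alpha\wedge1)/\alpha}.
$$
By Assumptions 1 and 2, there are at most $Ct^{\kappa/\alpha}h^{-s}$ such cubes. Since $\|\phi-\phi_0\|_\infty\le h$ for large $n$, at most $3^s$ times as many cubes meet $\phi_0(S_t)$.

In both regimes, therefore, $\mathsf s_F(S_t,t,p_t)\le\ell^Ct^{-(s-\kappa)/\alpha}$.

**Step 3: Conclusion.** Condition (3) concerns only $t\ge(\varepsilon/c_0)^{1/(1+\beta)}$. Its first term is thus at most $n/2$ once $\varepsilon\ge\ell^C\rho_n$. The second term is bounded as in Section A.3.3. Theorem 4 completes the proof. ∎

**Proof of (ii).** We use three published lower bounds in dimension $s$.

- With unrestricted marginals, the minimax risk is at least $cn^{-\alpha(1+\beta)/(2\alpha+s)}$ (LCK, Theorem 5).
- Under strong density with $\alpha\beta\le s$, it is at least $cn^{-\alpha(1+\beta)/(2\alpha+s-\alpha\beta)}$ (Minsker, 2012, Theorem 3.1).
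- Under strong density with $\alpha\ge1$ and $\beta=1$, it is at least $cn^{-2\alpha/(2\alpha+s-1)}$ (LCK, Theorem 3).

Each construction uses one marginal for all its hypotheses, so it applies to learners that know the marginal. Setting the other $d-s$ coordinates to zero gives the term $c\rho_n$.

For the term $1/n$, let $m=13n$. Let $J$ be uniform on $[m]$, and let $U$ be independent of $J$ and uniform on $([0,\frac14]\cup[\frac34,1])\times[0,1]^{s-1}$. Define $X$ as follows:

- for $j\le m$, $X_j=1-U_1$ if $J=j$, and $X_j=U_1$ otherwise;
- $(X_{m+1},\dots,X_{m+s})=U$;
- all other coordinates are zero.

For $j\le m+1$, let $\theta_j(x)=x_j-\frac12$. This is a linear function of $(X_j,X_{m+2},\dots,X_{m+s})$. That vector has the law of $U$, which has strong density. Also $\frac14\le|\theta_j|\le\frac12$ almost surely, so Assumption 1 holds when $c_0\ge4^\beta$.

The index $J$ is a function of $X$. For $j\le m$, the functions $\theta_j$ and $\theta_{m+1}$ agree outside $\{J=j\}$ and have opposite signs on it. Under $\theta_{m+1}$, some set $\{J=j\}$ receives at most $n/m=1/13$ requests in expectation. By Lemma 1(a) and Pinsker's inequality, the two transcript laws are then within total variation $1/2$.

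For any classifier, the excess risks under $\theta_j$ and $\theta_{m+1}$ sum to at least $1/(4m)$. One of the two expected excess risks is therefore at least $1/(16m)\ge c/n$. ∎
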